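# THE PRICE OF SEPARATE ENDPOINTS FOR CONDITIONAL GEODESIC TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conditional geodesic treatment effect is the tangent vector joining two conditional Fréchet means. It is commonly estimated by fitting each mean from the outcomes of its own arm and joining the fits. The Geodesic Orthogonal learner has this form, and its error bound uses the smoothness of the treatment contrast only up to twice the smoothness of the means. That bound does not say whether the loss comes from the analysis, the estimator, or the problem. We show that it is the exact price of fitting the endpoints separately. Specifically, (i) on every non-flat Riemannian manifold, no learner of this form improves the rate, even in a randomized trial and even for the length of the effect; (ii) one message of order $\log n$ bits between the arms improves it by a power of $n$ when the contrast is smoother than this threshold; and (iii) on non-flat symmetric spaces, including spheres and positive-definite matrices, $o(\log n)$ bits do not. On flat manifolds, separate fitting costs nothing in rate.

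## 1 INTRODUCTION

Treatment effects are often smoother than the regression functions they compare, and doubly robust learners exploit this (Kennedy, 2023). For Euclidean outcomes, they can do so without combining outcomes across arms. A linear smoother of pseudo-outcomes is a difference of two smoothed means. Each mean may be badly biased, but the rough parts of the two biases cancel.

For outcomes on a Riemannian manifold, Anonymous (2026) defines the effect $\tau(x)=\operatorname{Log}_{\mu_0(x)}\mu_1(x)$ between the conditional Fréchet means and estimates it with the Geodesic Orthogonal learner (GO-learner). With $p$ covariates, mean smoothness $s_\mu$, contrast smoothness $s_\tau$, and accurate first stages, its pointwise error is at most of order $\rho_{\rm or}+\rho_{\rm end}$, where

$$\rho_{\rm or}=n^{-s_\tau/(2s_\tau+p)},\qquad \rho_{\rm end}=n^{-2s_\mu/(4s_\mu+p)}. \tag{1}$$

The first term is the oracle rate. The second comes from the squared endpoint biases and dominates when $s_\tau>2s_\mu$.

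At a fixed bandwidth, the kernel GO-learner pools covariates and treatments, but each fitted endpoint sees only its own arm's outcomes. Arm-wise Fréchet regressions and forests share this property, as do their bias-corrected versions. We therefore ask:

> *What does it cost to estimate the two ends of a geodesic effect separately, and how much must the arms share to avoid that cost?*

Our **contributions** answer both parts. (i) We prove that (1) is the best possible rate for such learners wherever the curvature is nonzero. The proof constructs a closed cycle of models whose effects no assignment of endpoints can reproduce to second order. (ii) We give a coupled learner that beats $\rho_{\rm end}$ after the treated arm receives a coarse location of the control mean. The barrier is therefore a property of the method. (iii) On symmetric spaces, we show that selecting among $N$ separately fitted pairs gains at most a fixed power of $N$. Logarithmically many bits are thus necessary and sufficient to change the exponent.

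## 2 RELATED WORK

**Geodesic causal effects.** Kurisu et al. (2024) introduce geodesic average effects and their doubly robust estimation. The closest work is Anonymous (2026), whose target, loss, smoothness conditions, one-step update, and finite-support outcome laws we use. That paper proves the upper bound (1) and computes an extra bias for one particular arm-wise smoother. It gives no lower bound over a class of estimators. Zhou (2026) builds a forest for transported effects from a loss involving both arms, which lies outside the class we bound.

**Minimax theory.** Kennedy et al. (2024) and Hou & Li (2026) study optimal pointwise rates for scalar effects, where losses relative to the oracle involve unknown nuisance functions. Our obstruction persists when the design and propensity are known. Im & Kurisu (2026) study optimality for a single conditional center. Chang & Hu (2026) show that curvature changes leading risk constants for functional data, and Das & Snasel (2026) bound holonomy bias for bundle-valued averages. These results do not concern the cost of separating two fits.

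**Techniques.** Our stability step is a bias-variance argument of the kind in Low (1995) and Derumigny & Schmidt-Hieber (2023). Summing second variations around a cycle resembles the stress test for second-order rigidity (Connelly & Whiteley, 1996). The path counting behind our communication bound follows Christ (1998).

## 3 PROBLEM SETUP

We observe i.i.d. copies $(X_i,A_i,Y_i)$, $i\le n$, in $[0,1]^p\times\{0,1\}\times\mathcal M$. Here $\mathcal M$ is a smooth complete Riemannian manifold with dimension $d_{\mathcal M}$, distance $d$, and parallel transport $\mathsf P$. Fix an interior query $x_0$ and a point $o\in\mathcal M$.

**Assumption 1 (Known design).** *Consistency and conditional exchangeability hold. The covariate density $f$ and the propensities $e_a(x)=\mathbb P(A=a\mid X=x)$ are fixed, known, and bounded above and away from zero.*

**Assumption 2 (Regular geometry).** *Outcomes lie in $\mathcal K_0$, where $\mathcal K_0\subset\operatorname{int}\mathcal K$ are closed convex balls about $o$ inside a strongly convex normal neighborhood. The Hessian $\mathcal H_m(y)$ of $d^2(m,y)/2$ is at least $I/2$ for $m,y\in\mathcal K$. Every law on $\mathcal K_0$ has a unique Fréchet mean, which lies in $\mathcal K_0$.*

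Sufficiently small balls always qualify (Afsari, 2011). Write $m_a=\mu_a(x_0)$, $\tau=\operatorname{Log}_{m_0}m_1$, and

$$b_a(x)=\mathbb E(\operatorname{Log}_{m_a}Y\mid A=a,X=x),\qquad H_a(x)=\mathbb E\{\mathcal H_{m_a}(Y)\mid A=a,X=x\},$$

with $H_a=H_a(x_0)$. Let $(u_0,u_1)\mapsto J_0u_0+J_1u_1$ be the differential at $(m_0,m_1)$ of $\Phi(w,w')=\mathsf P_{w\to m_0}\operatorname{Log}_ww'$. Both $J_0=-\mathcal H_{m_0}(m_1)$ and $J_1$ are invertible. The linearized contrast is

$$\vartheta(x)=J_0H_0^{-1}b_0(x)+J_1H_1^{-1}b_1(x).$$

**Assumption 3 (Smoothness).** *The conditional outcome laws are weakly continuous in $x$. For fixed $0<s_\mu\le s_\tau$ and $L>0$, the functions $b_a$ and $H_a(\cdot)$ have Hölder seminorm of order $s_\mu$ at most $L$, and $\vartheta$ has Hölder seminorm of order $s_\tau$ at most $L$.*

Let $\mathcal P$ be the resulting class. Lower bounds over $\mathcal P$ also hold over any observational class containing it.

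**Definition 1 (Endpoint and tuned learners).** *Let $\mathcal S$ consist of all covariates, all treatments, and an independent random seed.*

- *An **endpoint pair** consists of $\mathcal K$-valued statistics $\widehat\mu_0,\widehat\mu_1$, where $\widehat\mu_a$ depends only on $\mathcal S$ and $\{Y_i:A_i=a\}$.*
- *An **$N$-tuned learner** selects one of $N$ prespecified endpoint pairs by any rule using all the data, and reports $\widehat\tau=\operatorname{Log}_{\widehat\mu_0}\widehat\mu_1$. The selected endpoints must satisfy $\sup_{\mathcal P}\mathbb E\,d(\widehat\mu_a,m_a)\to0$, at any rate.*
- *An **endpoint learner** is the case $N=1$.*

The kernel GO-learner with a fixed bandwidth produces an endpoint pair. Choosing its bandwidth from a six-point grid gives $N=6$. If the arms interactively exchange $k$ bits before reporting their endpoints, indexing by transcripts gives $N=2^k$.

We use the transported risk and the smaller risk for the length of the effect:

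$$\mathcal R_n^2=\sup_{\mathcal P}\mathbb E\|\mathsf P_{\widehat\mu_0\to m_0}\widehat\tau-\tau\|^2,\qquad (\mathcal R_n^{\rm len})^2=\sup_{\mathcal P}\mathbb E(\|\widehat\tau\|-\|\tau\|)^2.$$

Constants $c,C>0$ do not depend on $n$ or $N$.

## 4 COUPLED ESTIMATION

### 4.1 Matching a displaced endpoint

Suppose the true means are $m,m'$ and the control endpoint is placed at $w$ near $m$. The transported error vanishes when the treated endpoint is placed at

$$T_{m,m'}(w)=\operatorname{Exp}_w(\mathsf P_{m\to w}\operatorname{Log}_mm').$$

The differential of this map at $m$ is $D_{m,m'}=-J_1^{-1}J_0$. Smoothness of $\vartheta$ matches the two smoothing biases through $D_{m,m'}$, but it does not supply the nonlinear part of $T_{m,m'}$. We insert that part by replacing the treated arm's exponential map with

$$F(m,m',u)=T_{m,m'}\{\operatorname{Exp}_m(D_{m,m'}^{-1}u)\},\qquad u\in T_{m'}\mathcal M.$$

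This map agrees with $\operatorname{Exp}_{m'}u$ to first order in $u$ for every $m$. A coarse value of $m$ is therefore already useful.

### 4.2 The update and its risk

Let $K$ be a bounded kernel on $[-1,1]^p$ with integral one and vanishing moments of degrees $1,\dots,\lceil s_\tau\rceil-1$. Put $K_h(x)=h^{-p}K\{(x-x_0)/h\}$ and

$$\omega_{i,a}=\frac{\mathbf 1(A_i=a)K_h(X_i)}{nf(X_i)e_a(X_i)},\qquad \widehat g_{a,h}(m)=\sum_i\omega_{i,a}\operatorname{Log}_mY_i,\qquad \widehat H_{a,h}(m)=\sum_i\omega_{i,a}\mathcal H_m(Y_i).$$

**Algorithm 1** Coupled estimation at $x_0$

**Require:** $h\ge h_0=n^{-1/(2s_\mu+p)}$ and an $N$-point net in $\mathcal K$ with covering radius at most $CN^{-1/d_{\mathcal M}}$.

1. In each arm, compute the Fréchet mean of the outcomes with $\|X_i-x_0\|_\infty\le h_0$.
2. Apply $\lceil s_\mu\rceil$ steps $m\mapsto\operatorname{Exp}_m\{\widehat H_{a,h_0}(m)^{-1}\widehat g_{a,h_0}(m)\}$ to obtain $\widetilde m_a$.
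3. Set $\widehat u_a=\widehat H_{a,h_0}(\widetilde m_a)^{-1}\widehat g_{a,h}(\widetilde m_a)$.
4. Send the treated arm the net point $\overline m$ nearest to $\widetilde m_0$.
5. Return $\widehat\mu_0=\operatorname{Exp}_{\widetilde m_0}\widehat u_0$ and $\widehat\mu_1=F(\overline m,\widetilde m_1,\widehat u_1)$.

Any point that is undefined or outside $\mathcal K$ is replaced by $o$.

**Theorem 1 (Risk of the coupled learner).** *For $1\le N\le n^{2d_{\mathcal M}s_\mu^2/(2s_\mu+p)^2}$ and a suitable $h$, Algorithm 1 is an $N$-tuned learner with*

$$\mathcal R_n\le C\left\{\rho_{\rm or}+N^{-p/\{d_{\mathcal M}(4s_\mu+p)\}}\rho_{\rm end}\right\}.$$

*If $\mathcal M$ is flat, some endpoint learner has $\mathcal R_n\le C\rho_{\rm or}$.*

Appendix A gives the proof. The case $N=1$ recovers (1), and the flat case is ordinary kernel smoothing.

## 5 LOWER BOUNDS

### 5.1 Cycles of Jacobi fields

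Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=o$. In a parallel orthonormal frame, let $R(s)$ be the symmetric matrix of $v\mapsto R(v,\dot\gamma)\dot\gamma$, and define $\mathsf C=\mathsf C(s,r)$ by

$$\partial_r^2\mathsf C=-R(r)\mathsf C,\qquad \mathsf C(s,s)=I,\qquad \partial_r\mathsf C(s,s)=0.$$

The differential of $\Phi$ is the initial derivative of the Jacobi field with the given boundary values (Anonymous, 2026, Lemma 7). Hence $D_{\gamma(s),\gamma(r)}=\mathsf C(s,r)$.

An **edge** joins the control vertex $(s,v)$ to the treated vertex $(r,\mathsf Cv)$. It represents two means whose smoothing biases cancel to first order. Its **defect** is $\langle\mathsf Cv,\partial_r\mathsf Cv\rangle$, which measures the remaining second-order change in length. An edge may be traversed backward, with the opposite defect.

**Proposition 2 (Curvature creates a defective cycle).** *If $R(0)\ne0$, every interval about zero carries a finite closed walk with nonzero total defect.*

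Appendix B gives the proof. On the unit sphere the walk is explicit. The forward steps $0\to\ell\to0$ multiply a unit normal vector by $\cos^2\ell$ and accumulate defect $-\sin^3\ell\cos\ell$. The steps $0\to-\ell\to0$ reach the same vertex with the opposite defect. Following the first route and reversing the second closes the walk.

### 5.2 The exact rate for endpoint learners

**Theorem 3 (The price of separate endpoints).** *On every manifold, every estimator satisfies $\mathcal R_n^{\rm len}\ge c\rho_{\rm or}$ for large $n$. If the curvature tensor is nonzero at $o$, every endpoint learner satisfies*

$$\liminf_{n\to\infty}\frac{\mathcal R_n^{\rm len}}{\rho_{\rm or}+\rho_{\rm end}}>0.$$

Appendix C gives the proof. The bound involving $\rho_{\rm end}$ uses only models with $\vartheta\equiv0$. With Theorem 1, it determines the optimal endpoint rate under both losses: $\rho_{\rm or}$ on flat manifolds, and $\rho_{\rm or}+\rho_{\rm end}$ around any point of nonzero curvature. In particular, no further bias correction within arms can improve the rate (1).

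### 5.3 Joint tuning and communication

A selection rule could choose different endpoint pairs on different edges of a cycle. The next result limits what this can achieve. It covers spheres, hyperbolic spaces, Grassmannians, and positive-definite matrices with the affine-invariant metric, whenever these are non-flat.

**Theorem 4 (Limits of joint tuning).** *Let $\mathcal M$ be locally symmetric and non-flat. For any sequence $N=N_n$, every $N$-tuned learner satisfies*

$$\mathcal R_n\ge cN^{-30}\rho_{\rm end}$$

*for all large $n$. This holds even if the selection rule knows the true law.*

Appendix D gives the proof. Taking $N=2^k$ in Theorems 1 and 4 gives the following consequence.

**Corollary 5 (A logarithmic threshold).** *Suppose in addition that $s_\tau>2s_\mu$. With $o(\log n)$ exchanged bits, the optimal risk is $\rho_{\rm end}\,n^{-o(1)}$. For every $\beta>0$, one message of at most $\beta\log n$ bits attains $O(n^{-\beta'}\rho_{\rm end})$ for some $\beta'>0$.*

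For example, take $2\times2$ positive-definite outcomes with $p=2$, $s_\mu=3/2$, and $s_\tau=4$. The best endpoint rate is $n^{-3/8}$, and joint selection among $n^{o(1)}$ candidates leaves that exponent unchanged. Algorithm 1 attains $n^{-2/5}$, which is optimal among all estimators.

## 6 CONCLUSION

We have identified the second-order term in the GO-learner rate as the exact cost of fitting the endpoints separately. Any nonzero curvature creates this cost. A short message reduces it by a power of $n$, while on symmetric spaces tuning over a small grid does not.

**Limitations and future work.** The powers of $N$ in Theorems 1 and 4 do not match, and Theorem 4 is proved only for locally symmetric spaces under the transported loss. It does not constrain forests that use both arms' outcomes to choose among very many partitions. The coupled upper bound assumes a known design and known smoothness.

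## A RISK OF THE COUPLED LEARNER

*Proof of Theorem 1.* Write $V=O_*(a_n)$ if $(\mathbb E\|V\|^k)^{1/k}\le C_ka_n$ for every $k$, uniformly over $\mathcal P$. Such bounds multiply, by Hölder's inequality. If $a_n$ is polynomially small, $\|V\|$ exceeds a fixed constant with probability smaller than every power of $n$. Since the loss is bounded, we discard such events, which include those triggering a safeguard. Vectors and operators in arm $a$ are transported to $m_a$.

Put $\delta=N^{-1/d_{\mathcal M}}$, $h_\delta=(n\delta^2)^{-1/(4s_\mu+p)}$, and $h=\min\{n^{-1/(2s_\tau+p)},h_\delta\}$. Set $q=(nh^p)^{-1/2}$, $r=h_0^{s_\mu}$, and $t=h^{s_\mu}$. Since $h\ge h_0$, we have $q\le r\le t$.

**Step 1: moments.** Let $u_a=H_a^{-1}\int K_hb_a$. Because $b_a(x_0)=0$ and $\vartheta(x_0)=0$, the kernel conditions give

$$\|u_a\|\le Ct,\qquad \|u_0-D_{m_0,m_1}^{-1}u_1\|\le Ch^{s_\tau}. \tag{2}$$

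Rosenthal's inequality gives $\widehat g_{a,h}(m_a)=H_au_a+O_*(q)$, $\widehat H_{a,h}(m_a)=H_a+O_*(t)$, and $\sum_i|\omega_{i,a}|=O_*(1)$. Expanding each summand, at any possibly random $m=\operatorname{Exp}_{m_a}w$,

$$\begin{aligned}\widehat g_{a,h}(m)&=H_a(u_a-w)+O_*(q)+O_*(t)\|w\|+O_*(1)\|w\|^2,\\ \widehat H_{a,h}(m)&=H_a+O_*(t)+O_*(1)\|w\|.\end{aligned} \tag{3}$$

The same statements hold at bandwidth $h_0$, with $q=t=r$.

**Step 2: reference points.** By strong convexity, the error of the initial local mean is at most a constant times the norm of the local average of $\operatorname{Log}_{m_a}Y_i$. This is $O_*(h_0^{\min(s_\mu,1)})$. By (3), a Newton step turns an error $w$ into $O_*(r)+O_*(1)\|w\|^2$. Hence $w_a=\operatorname{Log}_{m_a}\widetilde m_a=O_*(r)$. Another application of (3) gives

$$w_a+\widehat u_a=u_a+O_*(q+rt),\qquad \widehat u_a=O_*(t). \tag{4}$$

**Step 3: endpoints.** If a smooth map satisfies $G(w,u)=w+u+O(\|w\|^2+\|u\|^2)$, then

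$$G(w,u)-G(0,w+u)=O\{\|w\|(\|w\|+\|u\|)\}.$$

Indeed, the difference vanishes at $w=0$, and its $w$-derivative vanishes at the origin. Apply this in normal coordinates to the exponential update and to $F(m_0,\cdot,\cdot)$.

The value and first derivative of $F$ in $u$ at zero do not depend on its first argument. Replacing $m_0$ by $\overline m$ therefore changes the output by at most $Cd(\overline m,m_0)\|\widehat u_1\|^2=O_*\{(\delta+r)t^2\}$. With $w_*=\operatorname{Exp}_{m_0}u_0$, equations (2) and (4) now give

$$d(\widehat\mu_0,w_*)+d\{\widehat\mu_1,T_{m_0,m_1}(w_*)\}=O_*(h^{s_\tau}+q+rt+\delta t^2).$$

The endpoints are consistent. Since $\Phi\{w_*,T_{m_0,m_1}(w_*)\}=\tau$ and $\Phi$ is Lipschitz, the risk has the same bound. The restriction on $N$ is equivalent to $r\le\delta h_\delta^{s_\mu}$. Every term is thus at most $\rho_{\rm or}+\delta h_\delta^{2s_\mu}$, and $\delta h_\delta^{2s_\mu}=\delta^{p/(4s_\mu+p)}\rho_{\rm end}$.

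If $\mathcal M$ is flat, use Euclidean coordinates on $\mathcal K$ and take $\widehat\mu_a=\sum_i\omega_{i,a}Y_i$, with the same safeguard. Then $\vartheta(x)=\tau(x)-\tau$, so the risk is at most $C(h^{s_\tau}+q)$. Choose $h=n^{-1/(2s_\tau+p)}$. □

## B CONSTRUCTION OF A DEFECTIVE CYCLE

*Proof of Proposition 2.* Shrink the interval so that every $\mathsf C(s,r)$ is invertible. The matrix $B=(\partial_r\mathsf C)\mathsf C^{-1}$ solves $\partial_rB=-R-B^2$ with $B(s,s)=0$, so it is symmetric.

**Step 1: a group of walks.** Represent the step from $s$ to $r$ by

$$g(s,r)=\begin{pmatrix}\mathsf C&0\\ \partial_r\mathsf C&\mathsf C^{-\top}\end{pmatrix}.$$

For matrices of the form $\begin{pmatrix}U&0\\U^{-\top}V&U^{-\top}\end{pmatrix}$, the product rule is $(U_2,V_2)(U_1,V_1)=(U_2U_1,V_1+U_1^\top V_2U_1)$. Thus the product of the matrices $g^{\pm1}$ along a walk records the final vector $Uv$ and the total defect $v^\top Vv$.

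Let $G$ be generated by the loops $k(s,r)=g(0,r)^{-1}g(s,r)g(0,s)$. Scaling the parameters to zero joins each element to the identity by a smooth curve in $G$. Any such subgroup is a Lie subgroup, and its Lie algebra $\mathfrak g$ consists of the velocities at the identity of curves in $G$ (Kobayashi & Nomizu, 1963, Appendix 4).

Write $[X\mid Y]=\begin{pmatrix}X&0\\Y&-X^\top\end{pmatrix}$. It suffices to find $[0\mid Y]\in\mathfrak g$ with $Y$ symmetric and nonzero. Its exponential is a finite product of loops with $U=I$ and $V=Y$, and we may then choose $v$ with $v^\top Yv\ne0$.

**Step 2: elements of the Lie algebra.** Direct multiplication gives $(\partial_rg)g^{-1}=[B\mid B^2-R(r)]$. Subtracting from $(\partial_rk)k^{-1}$ its value at $s=r$ shows that

$$g(0,r)^{-1}\,[B(s,r)\mid B(s,r)^2]\,g(0,r)\in\mathfrak g. \tag{5}$$

Let $R_j=R^{(j)}(0)$, $S=R_0^2$, and $W=R_0R_1+R_1R_0$. The Riccati equation gives

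$$B(s,0)=sR_0+\tfrac12s^2R_1+\tfrac16s^3(R_2+2S)+O(s^4).$$

The second and third derivatives in $s$ of (5), at $s=r=0$, yield

$$[R_1\mid2S]\in\mathfrak g,\qquad [R_2+2S\mid3W]\in\mathfrak g. \tag{6}$$

Next differentiate (5) in $s$ at $s=r$. With $\mathsf C=\mathsf C(0,r)$, $B=B(0,r)$, and $R=R(r)$, this gives

$$[\mathsf C^{-1}R\mathsf C\mid-\mathsf C^\top(BR+RB)\mathsf C]\in\mathfrak g.$$

Here $\mathsf C=I-\frac12r^2R_0+O(r^3)$ and $B=-rR_0-\frac12r^2R_1+O(r^3)$. The second derivative at zero is therefore $[R_2\mid3W]$. Comparison with (6) shows that $[S\mid0]\in\mathfrak g$.

**Step 3: removing the linear part.** Bracketing with $[S\mid0]$ sends $[X\mid Y]$ to $[SX-XS\mid-SY-YS]$. Let $\chi$ be the characteristic polynomial of $X\mapsto SX-XS$. Applying $\chi$ of the bracket operator to $[R_1\mid2S]$ gives

$$[0\mid2\chi(-2S)S]\in\mathfrak g.$$

Since $S$ is positive semidefinite and nonzero, the roots of $\chi$ lie in $[-\|S\|,\|S\|]$. Hence $\chi(-2\|S\|)\ne0$, and $\chi(-2S)S$ is nonzero on a top eigenvector of $S$. □

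## C THE LOWER BOUND FOR ENDPOINT LEARNERS

### C.1 Test laws and second variation

Fix an orthonormal basis $(E_j)$ at $o$ and a small $\sigma>0$. Give the atoms $\operatorname{Exp}_o(\pm\sigma E_j)$ probabilities $1/(2d_{\mathcal M})\pm\zeta_j$. By the implicit function theorem, the map from $\zeta$ to the Fréchet mean is a diffeomorphism near zero. We use $\zeta$ as a chart, in which all sums and differences of points are taken. Write $\Pi_z$ for the law with mean $z$.

The mean equation is affine in $\zeta$. Differentiating it therefore gives the exact identity

$$\int\operatorname{Log}_my\,d\Pi_z(y)=\Big\{\int\mathcal H_m(y)\,d\Pi_m(y)\Big\}(z-m). \tag{7}$$

Choose a smooth, compactly supported $\psi:\mathbb R^p\to[0,1]$ with $\psi(0)=1$, and put $\psi_h(x)=\psi\{(x-x_0)/h\}$. Let $Q[m,z]$ be the arm law with conditional distribution $\Pi_{z+\psi_h(x)(m-z)}$. Its mean is $m$ at $x_0$ and $z$ outside the bump. Set

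$$h=n^{-1/(4s_\mu+p)},\qquad t=c_*h^{s_\mu},\qquad\text{so that } t^2\asymp\rho_{\rm end}.$$

**Lemma 6 (Test laws).** *Fix $C_0$ and take $c_*$ sufficiently small.*

*(a) If $\|z-m\|,\|z'-m'\|\le C_0t$ and $z'-m'=D_{m,m'}(z-m)$, the model with control law $Q[m,z]$ and treated law $Q[m',z']$ belongs to $\mathcal P$ and has $\vartheta\equiv0$.*

*(b) Replacing $Q[m,z]$ by $Q[m'',z]$ in one arm gives a likelihood ratio with second moment at most $\exp(Cnh^p\|m-m''\|^2)$. This is bounded when $\|m-m''\|=O(t^2)$.*

*Proof.* By (7), $H_0^{-1}b_0=(1-\psi_h)(z-m)$, and likewise in arm one. This gives $\vartheta\equiv0$. Each $b_a$ and $H_a(\cdot)$ is a constant plus a multiple of $\psi_h$ of size $O(t)$, which gives the Hölder bounds. The atom probabilities are bounded below, so the chi-squared divergence per observation in (b) is at most $Ch^p\|m-m''\|^2$. Finally, $nh^pt^4=c_*^4$. □

We also use the second variation of length. For $s<r$,

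$$d(\operatorname{Exp}_{\gamma(s)}u,\operatorname{Exp}_{\gamma(r)}u')=r-s+\langle u',\dot\gamma\rangle-\langle u,\dot\gamma\rangle+\tfrac12\langle J,\dot J\rangle\big|_s^r+O(\|u\|^3+\|u'\|^3), \tag{8}$$

where $J$ is the Jacobi field joining the normal components of $u$ and $u'$.

### C.2 Proof of Theorem 3

For the first assertion, use instead the bandwidth $h=n^{-1/(2s_\tau+p)}$. Fix a constant control law with mean $m_0\ne z$. Compare the treated laws $Q[z,z]$ and $Q[m,z]$, where $m$ lies $ch^{s_\tau}$ beyond $z$ on the geodesic from $m_0$. Both models lie in $\mathcal P$, since $s_\tau\ge s_\mu$. Their chi-squared divergence is bounded, and their effect lengths differ by $c\rho_{\rm or}$. Le Cam's two-point bound applies.

Now suppose the curvature is nonzero at $o$, and return to the bandwidth of Lemma 6. Assume for a contradiction that $\varepsilon=\mathcal R_n^{\rm len}=o(t^2)$ along a subsequence. Choose $\gamma$ with $R(0)\ne0$, and fix a walk from Proposition 2 inside the chart, with vertices $(s_j,v_j)$. Delete steps of length zero. Choose $C_0$, and then $c_*$, for this walk.

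Draw $\mathcal S$ once. For each test law $Q$ below, draw outcomes independently given $\mathcal S$, and let $Z(Q)$ be the output of the control rule.

**Step 1: one rule reproduces all lengths.** Let $(Q,Q')$ satisfy Lemma 6(a), with means $m,m'$. The pair $(Q',Q')$ also satisfies it and has zero effect. Compare both $Z(Q)$ and $Z(Q')$ with an output of the treated rule under $Q'$, drawn independently given $\mathcal S$. The triangle inequality gives

$$\big\|d\{Z(Q),Z(Q')\}-d(m,m')\big\|_{L^2}\le2\varepsilon. \tag{9}$$

This includes two conditionally independent copies under the same law.

**Step 2: the rule ignores the bump.** Let $\|m-z\|\le C_0t$. Move the first argument of $Q[m,z]$ to $z$ in $\lceil1/t\rceil$ equal steps, each of size $O(t^2)$. By Lemma 6(b), Cauchy–Schwarz, and (9) for two copies, successive outputs have expected distance at most $C\varepsilon$. Hence

$$\mathbb E\,d\{Z(Q[m,z]),Z(Q[z,z])\}\le C\varepsilon/t=o(t). \tag{10}$$

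**Step 3: the rule follows the background.** Write $Z(z)=Z(Q[z,z])$. Any two constant laws satisfy Lemma 6(a). Fix $m$ and $v$, and put $z=m+tv$. By (9), $Z(z)-Z(m)=O_p(t)$.

Choose fixed landmarks $l_1,\dots,l_{d_{\mathcal M}}$ whose directions from $m$ form a basis. Again by (9),

$$d\{Z(z),Z(l_i)\}-d\{Z(m),Z(l_i)\}=d(z,l_i)-d(m,l_i)+o_p(t^2).$$

Linearize both sides. By consistency, the differentials on the left converge to those on the right, which form a basis. Thus $Z(z)-Z(m)=tv+o_p(t)$.

For the vertices of the walk, define

$$\overline Z_j=Z(\gamma(s_j)),\qquad Z_j=Z(Q[\gamma(s_j),\gamma(s_j)+tv_j]),\qquad u_j=\operatorname{Log}_{\overline Z_j}Z_j.$$

Together with (10), the last conclusion gives $u_j=tv_j+o_p(t)$ in the chart.

**Step 4: the base points are nearly collinear.** Fix $s_*<\min_js_j$ and put $\overline Z_*=Z(\gamma(s_*))$. Let $\nu_j$ be the gradient of $d(\overline Z_*,\cdot)$ at $\overline Z_j$. For $s_i<s_j$, (9) gives

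$$d(\overline Z_*,\overline Z_i)+d(\overline Z_i,\overline Z_j)-d(\overline Z_*,\overline Z_j)=o_p(t^2).$$

As a function of $\overline Z_i$, the left side vanishes to first order on the interior of the segment from $\overline Z_*$ to $\overline Z_j$. By Assumption 2, its normal Hessian there is uniformly positive. Consistency then places $\overline Z_i$ within $o_p(t)$ of that segment. Consequently the geodesic from $\overline Z_i$ to $\overline Z_j$ has unit end tangents $\nu_i+o_p(t)$ and $\nu_j+o_p(t)$.

**Step 5: summing around the cycle.** Put $\lambda_j=\langle u_j,\nu_j\rangle$. Consider an edge with control vertex $i$ and treated vertex $j$. Its two bump laws satisfy Lemma 6(a), so (9) gives

$$d(Z_i,Z_j)-d(\overline Z_i,\overline Z_j)=o_p(t^2).$$

Expand the left side by (8) along the geodesic joining $\overline Z_i$ and $\overline Z_j$. Steps 3 and 4, with continuity of the second variation, give

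$$\lambda_j-\lambda_i=-\tfrac12t^2\langle\mathsf Cv_i,\partial_r\mathsf Cv_i\rangle+o_p(t^2),\qquad \mathsf C=\mathsf C(s_i,s_j).$$

This also holds when $s_j<s_i$, because both variations then change sign. Sum these identities along the closed walk, with the signs of traversal. The left sides cancel, so the total defect is $o_p(1)$. It is a fixed nonzero number, a contradiction. □

## D THE LOWER BOUND FOR TUNED LEARNERS

*Proof of Theorem 4.* We show that any endpoint pair is accurate on only a small fraction of a family of models. We keep the chart, $h$, and $t$ of Lemma 6.

**Step 1: coordinates and models.** In a locally symmetric space the curvature tensor is parallel. For a regular direction $\dot\gamma(0)$, the kernel of $R(0)$ is the tangent space of a flat, totally geodesic submanifold $\mathcal F$ containing $\gamma$ (Helgason, 1978, Chapter V, §6). Since $\mathcal M$ is non-flat, $\mathcal F$ has codimension $k\ge1$.

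Choose an orthonormal normal frame $E_1,\dots,E_k$ on $\mathcal F$ that is parallel along $\gamma$ and diagonalizes $R$, with eigenvalues $\kappa_j\ne0$. Write nearby points as $w=\operatorname{Exp}_\xi(\sum_jy_jE_j)$, where $\xi\in\mathcal F$ has Euclidean coordinates and $\gamma$ is the first axis. Set $\kappa_0=\kappa_1$ and $c_j(\ell)=\cos(\sqrt{\kappa_j}\,\ell)$, interpreted as a hyperbolic cosine when $\kappa_j<0$.

For a small fixed $\varrho$, draw $s\in[-2\varrho,-\varrho]$, $s'\in[\varrho,2\varrho]$, and $u\in[0,1]$ independently and uniformly. Put

$$z=\gamma(s),\quad z'=\gamma(s'),\quad u'=u+\log c_0(s'-s),\quad y_0=te^u,\quad y_0'=te^{u'}.$$

Let $m=z+y_0E_1(z)$, and let $m'$ solve $m'-z'=D_{m,m'}(m-z)$. The implicit function theorem gives a solution that is smooth in $(s,s',y_0)$, with

$$m'=m''+O(y_0^2),\qquad m''=z'+y_0'E_1(z').$$

The *true model* $(Q[m,z],Q[m',z'])$ belongs to $\mathcal P$. The *reference model* replaces $m'$ by $m''$. By Lemma 6(b), their likelihood ratio has bounded second moment. In the reference model, the control law depends only on $(s,u)$ and the treated law only on $(s',u')$.

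**Step 2: one exact move.** Treat $y_0$ as a free small variable, and write $\eta=(y_0,y_1,\dots,y_k)$. Consider the local diffeomorphism

$$\Theta_{s,s'}(y_0,w)=(y_0',w'),\qquad y_0'=c_0(s'-s)y_0,\quad w'=T_{m,m'}(w).$$

At $\eta=0$, it translates $\mathcal F$ by $s'-s$ along the first axis. Moreover, $\xi'$ has no term linear in $\eta$, whatever the value of $\xi$. Indeed, the first-order variations of $m,m',w$ are normal to $\mathcal F$. Along a totally geodesic submanifold, the differentials of $\operatorname{Exp}$, $\operatorname{Log}$, and $\mathsf P$ preserve normal variations, because curvature components with three tangent arguments and one normal argument vanish.

Let $\Gamma$ denote the Christoffel symbols of the chart, and define

$$\phi(s)=\tfrac12\langle\Gamma_{\gamma(s)}(E_1,E_1),\dot\gamma(s)\rangle,\qquad \lambda=\xi_1-s+\phi(s)y_0^2.$$

Define $\lambda'$ likewise from the primed variables. We have shown that $\lambda'-\lambda=O(\|\eta\|^2)$.

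We compute the quadratic term at $\xi=\gamma(s)$, with $c_j$ evaluated at $s'-s$. Differentiating the identity $T_{m,m'}(m)=m'$ gives $y_j'=c_jy_j+O(\|\eta\|^2)$. By (8),

$$d(w,w')=s'-s+(\xi_1'-s')+\tfrac12\sum_{j\ge1}c_j\dot c_jy_j^2+O(\|\eta\|^3).$$

Next apply (8) along the geodesic from $m$ to $m'$, using $\operatorname{Log}_mz=z-m+\frac12\Gamma_m(z-m,z-m)+O(|y_0|^3)$. The first variations due to $z-m$ and $z'-m'$ cancel exactly, since these vectors are related by $D_{m,m'}$. Hence

$$s'-s=d(m,m')+\phi(s')y_0'^2-\phi(s)y_0^2+\tfrac12c_0\dot c_0y_0^2+O(|y_0|^3).$$

Parallel transport preserves length, so $d(w,w')=d(m,m')$. Combining the two displays gives

$$\lambda'-\lambda=-\tfrac12\sum_{j=0}^kc_j\dot c_jy_j^2+O(\|\eta\|^3). \tag{11}$$

**Step 3: three moves.** Apply $\Theta_{s_2,s_3}\Theta_{s_2,s_1}^{-1}\Theta_{s_0,s_1}$ to an initial state $(\xi,\eta)$. Put $\ell=s_3-s_0$, $\alpha=s_2-s_0$, and $\beta=s_1-s_3$. The three lengths are $\ell_1=\ell+\beta$, $\ell_2=\ell+\beta-\alpha$, and $\ell_3=\ell-\alpha$. The change in $u$ is

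$$U=\log\frac{c_0(\ell_1)c_0(\ell_3)}{c_0(\ell_2)}=-\tfrac12\kappa_0\ell^2-\kappa_0\alpha\beta+O_4,$$

where $O_i$ denotes an analytic function vanishing to order $i$ in $(\ell,\alpha,\beta)$.

By Step 2 and Taylor's integral formula, the change in $\lambda$ is exactly $\eta^\top M\eta$ for a matrix $M$ that is smooth in all variables. At $\xi=\gamma(s_0)$ and $\eta=0$, equation (11) gives $M=-\frac12\operatorname{diag}(q_j)$, where

$$\begin{aligned}q_j&=(c_j\dot c_j)(\ell_1)+\frac{c_j(\ell_1)^2}{c_j(\ell_2)^2}\{(c_j\dot c_j)(\ell_3)-(c_j\dot c_j)(\ell_2)\}\\&=-\kappa_j\ell+\kappa_j^2\{\tfrac23\ell^3+\alpha\beta(2\ell-\alpha)\}+O_5.\end{aligned}$$

The second line uses $(c_j\dot c_j)(\ell)=-\kappa_j\ell+\frac23\kappa_j^2\ell^3+O(\ell^5)$. Therefore

$$\det\frac{\partial(U,-q_j/2)}{\partial(\alpha,\beta)}=\tfrac12\kappa_0\kappa_j^2\alpha^2\beta+O_5.$$

Applying $(\partial_\alpha+\partial_\beta)^3$ gives $3\kappa_0\kappa_j^2+O_2$, whose leading terms all have the same sign.

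Choose $\varrho$ small and then $r_0$ small. By continuity, for large $n$ and every initial $w$ within $r_0$ of $\gamma(s_0)$, the map

$$\Xi(\alpha,\beta)=\big(U,\ \eta^\top M\eta/\|\eta\|^2\big)$$

satisfies

$$\|\Xi\|_{C^2}\le C,\qquad |(\partial_\alpha+\partial_\beta)^3\det\mathrm D\Xi|\ge c. \tag{12}$$

We also take $r_0$ small enough that all three moves stay in neighborhoods where they are uniformly bi-Lipschitz.

**Step 4: one pair is rarely accurate.** Fix an endpoint pair, and generate the reference outcomes from independent uniform seeds. Given $\mathcal S$ and these seeds, its outputs are measurable functions $W_0(s,u)$ and $W_1(s',u')$. For $0<\varepsilon\le t^2$, call the edge $(s,s',u)$ *good* if

$$d\{W_0,\gamma(s)\}\le r_0,\qquad d\{W_1,T_{m,m'}(W_0)\}\le\varepsilon.$$

Let $\pi$ be the Lebesgue measure of the good edges. We claim that

$$\pi\le C(\varepsilon/t^2)^{1/30}. \tag{13}$$

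The degree of a vertex is the measure of opposite arclength parameters giving a good edge. Both vertex sets have bounded measure, and $u\mapsto u'$ is a translation. Thus good edges with an endpoint of degree below $c\pi$ have total measure at most $\pi/2$. Extending each remaining good edge at both ends produces good three-edge paths of measure at least $c\pi^3$. By Fubini's theorem, some fixed $(s_0,u_0,s_3)$ admits a set $\mathcal O$ of good pairs $(\alpha,\beta)$ with $|\mathcal O|\ge c\pi^3$.

Form $\Xi$ from the initial state $(te^{u_0},W_0(s_0,u_0))$. Along a good path, the result of the three exact moves is within $C\varepsilon$ of $W_1(s_3,u_0+U)$. Hence, on $\mathcal O$, the change in $\lambda$ is within $C\varepsilon$ of a measurable function of $U$. Since $\|\eta\|\ge t$, the set $\Xi(\mathcal O)$ lies in a set of area at most $C\varepsilon/t^2$.

Let $0<\delta\le1$. If $|g'''|\ge c$ on an interval, then $|\{|g|\le\delta\}|\le C\delta^{1/3}$ (Carbery et al., 1999). By (12), the set where $|\det\mathrm D\Xi|\le\delta$ therefore has area at most $C\delta^{1/3}$.

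Divide the domain into $O(\delta^{-2})$ squares of side at most $c\delta$. The $C^2$ bound makes $\Xi$ injective on every square containing a point with $|\det\mathrm D\Xi|>\delta$. Changing variables on each such square gives

$$c\pi^3\le|\mathcal O|\le C\delta^{1/3}+C\delta^{-3}\varepsilon/t^2.$$

Taking $\delta=(\varepsilon/t^2)^{3/10}$ proves (13).

**Step 5: selection.** Average (13) over $\mathcal S$ and the seeds, and take a union bound over the $N$ pairs. Under the prior and the reference models, some pair is good with probability at most $CN(\varepsilon/t^2)^{1/30}$. By Cauchy–Schwarz and Step 1, the probability under the true models is at most a constant times the square root of this bound. It is at most $1/4$ for $\varepsilon=cN^{-30}t^2$ with $c$ small.

By consistency, the selected control endpoint is within $r_0$ of $\gamma(s)$ with probability at least $3/4$ for large $n$. Hence $d\{\widehat\mu_1,T_{m,m'}(\widehat\mu_0)\}>\varepsilon$ with probability at least $1/2$. These two points are the images under $\operatorname{Exp}_{\widehat\mu_0}$ of $\widehat\tau$ and $\mathsf P_{m\to\widehat\mu_0}\tau$. The exponential map is Lipschitz on compact sets, so the transported error is at least $c\varepsilon$ on this event. This proves $\mathcal R_n\ge cN^{-30}\rho_{\rm end}$. □
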